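# Envyfree Quota Mechanisms Beyond Lexicographic Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosseini and Larson showed that random serial dictatorship quota mechanisms (RSDQ) are envyfree when agents compare lotteries lexicographically. We ask how lexicographic an agent with additive utilities must be for this guarantee to hold. It suffices that each object be worth at least twice the next, and the constant 2 is optimal. More precisely, if her $k$th object is worth $v_k>0$, where $v_k$ decreases to zero, her worst-case envy ratio over all markets and quota systems is exactly $\max\{1,\,2\sup_k v_{k+1}/v_k\}$. For arbitrary nonnegative additive utilities, the worst-case ratio is $\sqrt2$ under equal quotas, but it rises to 2 if a single position may pick two objects while all others pick one. We then characterize the turn orders that, under a uniformly random assignment of roles, are lexicographically envyfree for every quota system. Round robin is among them. The Draft mechanism, with at least three agents and two rounds, is not even weakly envyfree.

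## 1 Introduction

We study the allocation of distinct indivisible objects, without money, when an agent may receive several objects. Dividing an estate, distributing equipment, and assigning players to teams are problems of this kind. A common solution is to order the agents by lottery and let them pick. Each agent may take her whole quota at once, as in a serial dictatorship, or the agents may alternate, as in a draft.

Hosseini and Larson [10] proved that the first procedure, RSDQ, is envyfree for every quota system under downward lexicographic preferences. This assumption is strong: an agent must value any increase in the probability of one object above all changes involving worse objects. In a fixed market, finiteness extends their result to sufficiently steep utilities. It gives no reason to expect that one degree of steepness works in all markets. Their result also leaves open whether agents must take their quotas in a single turn.

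We ask how much of these two assumptions envyfreeness needs. Our main results, for nonnegative additive utilities, are the following:

- **Utilities.** If an agent values each object at least $\lambda\ge1$ times as much as the next, her worst-case envy ratio under RSDQ is exactly $\max\{1,2/\lambda\}$. Thus the utilities $1,\frac12,\frac14,\dots$ give exact envyfreeness in every market, and no slower geometric scale does.
- **Quotas.** With equal quotas of any size and no steepness assumption, the worst-case ratio is $\sqrt2$. With quota systems of the form $(1,\dots,1,2,1,\dots,1)$, it approaches 2 in large markets.
- **Turn orders.** We characterize the turn orders that are lexicographically envyfree for every quota system. When everyone has a first turn before anyone has a second, there is a dichotomy for each fixed quota system. Cyclic orders are envyfree for all utilities with $\lambda\ge2$. Under every other order, at some profile, an agent finds another agent's allocation stochastically better than her own.

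## 2 Related Work

In the standard assignment problem, Bogomolnaia and Moulin [2] showed that Random Serial Dictatorship (RSD) is weakly envyfree but not envyfree. Hosseini, Larson, and Cohen [11] proved lexicographic envyfreeness, and Hosseini and Larson [10] extended it to quotas. We borrow from [2, 10] the device of exchanging the positions of two agents. Our steepness condition is modeled on the one that Mennle and Seuken [13] use to quantify strategyproofness.

Feldman et al. [8] showed that the envy ratio of RSD is at least $\sqrt2$. Connor et al. [7] proved the matching upper bound. They also obtained $\sqrt2$ for iterated RSD, and bounds of $3/2$ and $1+1/\sqrt2$ for randomized round robin. Our Theorem 2 extends their RSD theorem to equal quotas, and Theorem 1 shows that it fails for general quotas. Our lower bound starts from the two-object instance of [8] and adds a way of detecting whether either of two agents has already picked. Freeman et al. [9] observed that randomized round robin is not envyfree in expectation. Kavitha et al. [12] showed that uniformly random orders can cause envy even when utilities rank *sets* lexicographically.

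In the deterministic setting, serial quota mechanisms are the only strategyproof, non-bossy, and neutral mechanisms for lexicographic preferences [1]. Bouveret et al. [3] study the choice of quotas, and Celine et al. [6] compare the fairness of balanced picking sequences. Brams and Straffin [4] and Budish and Cantillon [5] study manipulation of drafts. Our counterexamples in Section 6 use the familiar maneuver of taking a contested object first and an uncontested favorite later. Our task there is to determine which turn orders let its benefit survive the lottery over roles.

## 3 The Model

There is a set $N$ of $n\ge2$ agents and a set $M$ of $m$ objects, with one copy of each. Agent $i$ has a strict ranking $\succ_i$ of $M$. In a random allocation $A$, the entry $A_{i,o}$ is the probability that $i$ receives $o$.

A *utility* for $i$ is a function $u:M\to\mathbb R_{\ge0}$ with $u(o)\ge u(o')$ whenever $o\succ_i o'$. We extend it additively to sets and write $u(A_j)=\sum_o A_{j,o}u(o)$. For $\lambda\ge 1$, the utility is *$\lambda$-steep* if $u(o)\ge\lambda u(o')$ whenever $o\succ_i o'$. Every utility is 1-steep.

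To compare markets of different sizes, we define a *scale* to be a positive sequence $v_1\ge v_2\ge\cdots$ that tends to zero. An agent has scale $v$ if her $k$th ranked object has utility $v_k$.

### 3.1 Properties

**Definition 1 (Envy ratio).** Agent $i$ with utility $u$ *envies* $j$ if $u(A_j)>u(A_i)$. The *envy ratio* of a class of instances is the supremum of $u(A_j)/u(A_i)$ over the class, with $0/0=1$.

**Definition 2 (Lexicographic envyfreeness).** An allocation $A$ is *ld-envyfree* if, whenever $A_i\ne A_j$, the $\succ_i$-best object $o$ on which they differ has $A_{i,o}>A_{j,o}$.

**Definition 3 (Weak envyfreeness).** An allocation $A$ is *weakly envyfree* if there are no $i,j$ such that $A_i\neq A_j$ and
$$\sum_{o'\succeq_i o}A_{j,o'}\ \ge\ \sum_{o'\succeq_i o}A_{i,o'}\qquad\text{for all }o\in M.$$

A mechanism has one of these properties if its allocation has it at every profile. Absence of envy for all 2-steep utilities implies ld-envyfreeness, by taking utilities $\lambda^{-k}$ with $\lambda$ large. In turn, ld-envyfreeness implies weak envyfreeness.

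## 4 Allocation Mechanisms

There are $n$ *roles*. A *turn order* is a sequence $w=(w_1,\dots,w_\ell)$ of roles in which consecutive entries differ. Some roles may not appear. A *quota system* is a sequence of positive integers $q_1,\dots,q_\ell$ with sum at most $m$.

**Definition 4 (Random quota mechanism).** The mechanism $(w,q)$ draws a uniformly random bijection between agents and roles, called a *seating*. At turn $t$, the agent in role $w_t$ receives her $q_t$ best remaining objects.

RSDQ is the case $w=(1,\dots,\ell)$ with $\ell\le n$. RSD is RSDQ with $\ell=n$ and all quotas equal to one.

We begin with a standard observation. Proofs of the lemmas are in the appendix.

**Lemma 1.** *If an agent removes her $k$ best objects from each of two sets $S,T$ of size at least $k$, then $|S\setminus T|$ does not increase. In particular, an inclusion $S\subseteq T$ is preserved.*

### 4.1 Twin Seatings

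Fix distinct agents $i,j$, and call the remaining agents *outsiders*. Two seatings are *twins* if they differ by exchanging $i$ and $j$. The seatings are partitioned into pairs of twins, so we can compare $A_i$ and $A_j$ one pair at a time.

As long as twins produce the same picks, whatever $i$ receives in one is received by $j$ in the other. We say that the twins *split* at the first turn $t$ at which the picked sets differ, if there is one. The role $r=w_t$ is then held by $i$ in one twin, denoted $f$, and by $j$ in the other, denoted $\bar f$. Let $s$ be the other role held by these two agents.

The same set $S$ is available at turn $t$ in both twins. Let $X$ be the pick of $i$ in $f$, and let $Y\ne X$ be the pick of $j$ in $\bar f$. For a nonempty set $Z$, write $\mu(Z)=\min_{o\in Z}u(o)$.

**Lemma 2.** *Let $u$ be a $\lambda$-steep utility for $i$. At a split,*
$$u(Y)\le u(X\cap Y)+u(X\setminus Y)/\lambda. \tag{1}$$
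*Suppose that the next turn of $r$ or $s$ belongs to $s$. Let $X'$ be the pick of $i$ at that turn in $\bar f$, and let $Y'$ be the pick of $j$ in $f$. Then*
$$u(Y')\le u(X')-\mu(X')+u(X\setminus Y)/\lambda. \tag{2}$$

## 5 Random Serial Dictatorship Quota Mechanisms

In this section we determine the worst-case envy for every scale.

**Theorem 1.** *Let $v$ be a scale. Over all market sizes, quota systems, and profiles, the envy ratio of RSDQ for an agent with scale $v$ is*
$$\max\Big\{1,\ 2\sup_k \frac{v_{k+1}}{v_k}\Big\}.$$
*The value is unchanged if we allow only quota systems with one quota equal to 2 and all others equal to 1. If the value exceeds 1, envy already occurs under RSD in some market with $m\ge n$.*

*Proof.* **Upper bound.** Let $u$ be any $\lambda$-steep utility for $i$. Twins that do not split contribute equally to $u(A_i)$ and $u(A_j)$, as do all picks before a split. From a split onward, $i$ receives a total of $u(X)+u(X')$ in the two twins. By Lemma 2, $j$ receives
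$$u(Y)+u(Y')\le u(X\cap Y)+\tfrac2\lambda\,u(X\setminus Y)+u(X').$$
Here $X'=Y'=\emptyset$ if $s$ has no later turn. Summing over twins gives
$$u(A_j)\le\max\{1,2/\lambda\}\,u(A_i). \tag{3}$$
For the scale $v$, take $\lambda=\inf_k v_k/v_{k+1}$.

**Lower bound.** Identical rankings give ratio 1. Now fix $k$, an integer $K\ge k+1$, and $\varepsilon\in(0,1)$. Let $n$ be large and put $L=\lfloor\varepsilon n\rfloor$. There are $n$ turns. Turn $L+1$ has quota $\theta\in\{1,2\}$, and every other turn has quota 1.

The objects are $a$, $b$, *clock objects* $c_1,\dots,c_L$, and a *reserve* $p_h$ for each agent $h$. Choose $\lceil\sqrt n\rceil$ outsiders and call them *rivals*. The rankings begin as follows and continue arbitrarily.

- The top $K$ objects of $i$ are $a,b,c_1,\dots,c_{K-2}$, with $a$ in place $k$ and $b$ in place $k+1$.
- Agent $j$ ranks $b$ first.
- A rival $h$ ranks $c_1\succ\dots\succ c_L\succ a\succ p_h$.
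- Any other outsider $h$ ranks $c_1\succ\dots\succ c_L\succ p_h\succ b$.

Put $W=\lceil n^{2/3}\rceil$. Call a seating *typical* if:

1. neither $i$ nor $j$ has one of the turns $1,\dots,K$ or $L+1,\dots,L+W$;
2. turn $L+1$ does not belong to a rival;
3. some rival has one of the turns $L+2,\dots,L+W$.

The first two conditions fail with probability $O(n^{-1/3})$. The third fails with probability at most $(1-(W-1)/n)^{\sqrt n}=o(1)$. Every bundle is worth at most $2v_1$, so atypical seatings contribute $o(1)$ to expected utilities.

Consider a typical seating, and call an agent *early* if she has one of the first $L$ turns. Outsiders take $c_1,\dots,c_{K-2}$ before $i$ or $j$ picks. Thus $i$ receives one object, which is $a$, $b$, or worth at most $v_{K+1}$. Early outsiders take clock objects, an early $i$ takes $a$, and an early $j$ takes $b$.

If $i$ is not early, the clock objects are exhausted by the end of turn $L+1$, and a rival takes $a$ before $i$ picks. It remains to follow $b$ when $j$ is not early.

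**Case I:** $i$ is early. Exactly one clock object survives to turn $L+1$. The agent at that turn takes it, together with her reserve if $\theta=2$. Each subsequent outsider before $j$ takes her own reserve. Hence $j$ receives $b$.

**Case II:** $i$ is not early. No clock object survives to turn $L+1$. If $\theta=2$, the agent at that turn takes her reserve and $b$. If $\theta=1$, outsiders take $a$ or their own reserves until the first of $i,j$ arrives, and that agent takes $b$.

Let $n\to\infty$. For $\theta=2$ we obtain
$$u(A_i)\le\varepsilon v_k+v_{K+1}+o(1),\qquad u(A_j)\ge(2\varepsilon-\varepsilon^2)v_{k+1}-o(1). \tag{4}$$
Letting $K\to\infty$ and then $\varepsilon\to0$ shows that the envy ratio is at least $2v_{k+1}/v_k$.

For $\theta=1$, the bounds (4) hold with $(1-\varepsilon)^2v_{k+1}/2$ added to both right-hand sides. If $v_k<2v_{k+1}$, choose $\varepsilon$ with $v_k<(2-\varepsilon)v_{k+1}$. Taking $K$ and then $n$ large makes $i$ envy $j$. ∎

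The clock objects record whether $i$ or $j$ has picked, and the double quota removes $b$ if neither has. Agent $j$ therefore benefits from the luck of $i$ as well as from her own.

**Corollary 1.** *For $\lambda\ge1$, the envy ratio of RSDQ over all markets, quota systems, and $\lambda$-steep utilities is $\max\{1,2/\lambda\}$. Over utilities that rank sets of objects lexicographically, it is 2.*

*Proof.* The upper bounds follow from (3). For $\lambda>1$, apply Theorem 1 to $v_k=\lambda^{-k}$. For the remaining claims, use $v=(1+\eta,\,1,\,\eta/4,\,\eta/16,\dots)$ with $\eta\to0$. Each entry of this scale exceeds the sum of all later entries. ∎

### 5.1 Equal Quotas

The ratio 2 depends on the quotas being unequal. The case $\kappa=1$ of the next theorem is due to [7, 8].

**Theorem 2.** *Fix $\kappa\ge1$. Over all markets and all utilities, RSDQ with $n$ turns of quota $\kappa$ has envy ratio $\sqrt2$.*

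*Proof.* Every utility for $i$ is a nonnegative combination of indicator functions of initial segments of $\succ_i$. It therefore suffices to prove $u(A_j)\le\sqrt2\,u(A_i)$ when $u$ is the indicator of such a segment $U$.

Generate the order by independent uniform arrival times in $[0,1]$, and condition on the outsiders' times. Let $S(t)$ be the set that would remain at time $t$ if $i$ and $j$ were absent. The function $V(t)=|S(t)\cap U|$ is nonincreasing. If exactly one of $i,j$ has picked before $t$, then by Lemma 1 the available set is $S(t)$ with $\kappa$ objects removed.

Let the two arrival times be $s<t$. At time $s$, agent $i$ would obtain $\min\{\kappa,V(s)\}$ objects of $U$, and $j$ would obtain no more. At time $t$, agent $i$ following $j$ obtains at least $\min\{\kappa,(V(t)-\kappa)^+\}$. Agent $j$ following $i$ obtains at most $\min\{\kappa,V(t),(V(s)-\kappa)^+\}$.

For $k=1,\dots,\kappa$, let $\alpha_k\le\beta_k$ be the lengths of the initial intervals on which $V\ge\kappa+k$ and $V\ge k$, respectively. Write each minimum as a sum of $\kappa$ indicators and integrate over $s<t$. The conditional expected value of the bundle of $i$ is at least $\sum_k I_k$, and that of $j$ is at most $\sum_k J_k$, where
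$$I_k=\beta_k-\frac{\beta_k^2}2+\frac{\alpha_k^2}2,\qquad J_k=\beta_k-\frac{\beta_k^2}2+\alpha_k\beta_k-\frac{\alpha_k^2}2.$$
Dropping subscripts, we have $2I\ge\alpha^2+\beta^2$ because $\beta\le1$. Hence
$$2(\sqrt2\,I-J)\ \ge\ (\sqrt2-1)(\alpha^2+\beta^2)-2\alpha(\beta-\alpha)\ =\ (\sqrt2-1)\big(\beta-(\sqrt2+1)\alpha\big)^2\ \ge\ 0.$$

For tightness, take the instance of Theorem 1 with $\theta=1$, $k=1$, and $v_1=v_2=1$. In the limit its ratio is at least $(1+2\varepsilon-\varepsilon^2)/(1+\varepsilon^2)$, which equals $\sqrt2$ at $\varepsilon=\sqrt2-1$. Replace every object by a block of $\kappa$ objects of the same value, ranked consecutively by everyone. Each turn then takes one whole block, so the ratio is unchanged. ∎

## 6 Random Interleaving Mechanisms

We now allow roles to return. If role $w_t$ has another turn after $t$, the *gap of $t$* consists of the turns strictly between $t$ and the next turn of $w_t$. Otherwise $t$ has no gap.

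**Definition 5 (Orderly turn order).** A turn order is *orderly* if the following hold for every turn $t$ that has a gap.

- **(O1)** Every role other than $w_t$ that has a turn before $t$ also has a turn in the gap.
- **(O2)** If some role other than $w_t$ has no turn before $t$, then at least one such role has a turn in the gap.

In words, a role may return only after everyone who has already started has had another turn, and after a newcomer has started if any remain. For $n=3$, the orders $123123$ and $121321$ are orderly. The order $1232$ violates (O1), and $12123$ violates (O2).

**Lemma 3.** *Fix $w$, $q$, and $m\ge\sum_t q_t$. The mechanism $(w,q)$ is not weakly envyfree if (O1) fails, or if (O2) fails at a turn with quota at least 2.*

**Theorem 3.** *For a turn order $w$ on $n$ roles, the following are equivalent:*

1. *$w$ is orderly;*
2. *$(w,q)$ is ld-envyfree for every quota system $q$ and every $m\ge\sum_tq_t$;*
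3. *$(w,q)$ is weakly envyfree for every quota system $q$ and every $m\ge\sum_tq_t$.*

*Proof.* Statement 2 implies statement 3, which implies statement 1 by Lemma 3. Suppose that $w$ is orderly, and fix a profile and agents $i,j$. If no twins split, then $A_i=A_j$.

Otherwise, define the *critical object* of a split to be the $\succ_i$-best object of $X\setminus Y$. Every better object was picked before the split or lies in $X\cap Y$, so the two twins give it to $i$ and $j$ equally often. The critical object goes to $i$ in $f$. Its contribution to $A_i-A_j$ is therefore nonnegative, and is positive unless $j$ receives it in $\bar f$.

Let $x$ be the $\succ_i$-best critical object over all splits. Then $A_i$ and $A_j$ agree above $x$, and no pair of twins contributes negatively at $x$. It suffices to find one split with critical object $x$ at which $j$ does not receive $x$ in $\bar f$.

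Take any split with critical object $x$, at turn $t$ with roles $r,s$. After this turn in $\bar f$, the object $x$ is the favorite of $i$ among those remaining. If $r$ never returns, $j$ cannot receive $x$. Otherwise there are two cases.

**Case I:** $s$ has a turn in the gap of $t$. Then in $\bar f$, either an outsider or $i$ takes $x$ before $j$ returns.

**Case II:** $s$ has no turn in the gap. By (O1), $s$ has no turn before $t$. By (O2), some role $s'$ with no turn before $t$ has a turn in the gap. Exchange the occupants of $s$ and $s'$ in both twins. The first $t$ turns are unaffected, so the new twins also split at $t$ with critical object $x$. They fall under Case I. ∎

**Example 1.** The Draft mechanism reverses the order after each round. With three agents and two rounds its picks are $123\,321$, so $w=(1,2,3,2,1)$ and $q=(1,1,2,1,1)$. Condition (O1) fails at turn 2. Enumerating the six seatings at the following profile gives this allocation.

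| Agent | Ranking | $a$ | $b$ | $c$ | $d$ | $e$ | $f$ |
|---|---|---|---|---|---|---|---|
| 1 | $abcdef$ | 3/6 | 3/6 | 0 | 2/6 | 2/6 | 2/6 |
| 2 | $acbdef$ | 3/6 | 3/6 | 1/6 | 2/6 | 1/6 | 2/6 |
| 3 | $cdeabf$ | 0 | 0 | 5/6 | 2/6 | 3/6 | 2/6 |

Agent 1 envies agent 2 under every utility with $u(c)>u(e)$.

### 6.1 Cyclic Quota Mechanisms

A turn order is *cyclic* if, after renaming roles, $w_t\equiv t\pmod n$ for all $t$. The quotas may vary arbitrarily from turn to turn. RSDQ and round robin both have cyclic orders.

**Theorem 4.** *Suppose that the first $\min\{n,\ell\}$ turns of $w$ belong to distinct roles. For any fixed $q$ and $m\ge\sum_tq_t$, the following are equivalent:*

1. *$w$ is cyclic;*
2. *at every profile, no agent with a 2-steep utility envies another under $(w,q)$;*
3. *$(w,q)$ is ld-envyfree;*
4. *$(w,q)$ is weakly envyfree.*

*Proof.* The implications $2\Rightarrow3\Rightarrow4$ were noted in Section 3.1.

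For $4\Rightarrow1$, Lemma 3 gives (O1). The first $\min\{n,\ell\}$ turns are cyclic. Suppose that the first $t-1\ge n$ turns are cyclic, and let $t_0\ge t-n$ be the previous turn of $w_t$. If $t_0>t-n$, then role $w_{t-n}$ has a turn before $t_0$ and none in the gap of $t_0$, contrary to (O1). Hence $w_t=w_{t-n}$, and $w$ is cyclic by induction.

For $1\Rightarrow2$, let $u$ be 2-steep for $i$, and consider twins that split. From the split onward, the turns of $r$ and $s$ alternate. Let $X_1=X,X_2,\dots$ be the picks of $i$ at these turns, and let $Y_1=Y,Y_2,\dots$ be those of $j$. Thus
$$f\text{ contains }X_1,Y_2,X_3,Y_4,\dots\qquad\text{and}\qquad\bar f\text{ contains }Y_1,X_2,Y_3,X_4,\dots$$
We show that $\sum_hu(Y_h)\le\sum_hu(X_h)$. If there is only one such turn, this follows from (1). Otherwise, adding (1) and (2) with $\lambda=2$ gives
$$u(Y_1)+u(Y_2)\le u(X_1)+u(X_2)-\mu(X_2).$$
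The set $Y_{h+1}$ is picked after $X_h$ in the same twin, so $i$ ranks all its objects below all those of $X_h$. Since $u$ is 2-steep, summing a geometric series gives $u(Y_{h+1})\le\mu(X_h)$. Consequently,
$$\sum_{h\ge3}u(Y_h)\le\mu(X_2)+\sum_{h\ge3}u(X_h).$$
Adding the two inequalities and summing over twins yields $u(A_j)\le u(A_i)$. ∎

**Corollary 2.** *Suppose that picking proceeds in complete rounds, with one pick per role in each round. The mechanism is weakly envyfree if and only if each round after the first either repeats the preceding order or is obtained from it by moving the last role to the front. In that case it is envyfree for all 2-steep utilities.*

*Proof.* Merge consecutive picks of the same role into one turn, and name the roles by their order in the first round. The turn order is cyclic exactly when every pick after the first belongs to the preceding role or to its successor modulo $n$. Within a round it must be the successor. Between rounds, the successor repeats the preceding order, while the same role moves the last role to the front. Apply Theorem 4. ∎

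For example, $123\,312\,231$ satisfies all the properties in Theorem 4. The sequence $123\,231\,312$ satisfies none, although it too gives each role every position once. The Draft mechanism fails whenever there are at least three agents and two rounds.

## 7 Discussion

The envyfreeness of RSDQ needs only a factor of 2 between consecutive utilities, whatever the market size and quotas. For arbitrary utilities the quota system matters: one additional pick can raise the worst-case envy ratio from $\sqrt2$ to 2.

The guarantee for 2-steep utilities extends to every cyclic order. A planner who wants to compensate the last picker of a round can move her to the front and keep the guarantee. With three or more agents, reversing the whole order loses even weak envyfreeness. Interleaving mechanisms remain manipulable in general, but our positive results protect a truthful agent whatever the others report.

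Three questions remain open. The first is the exact envy ratio of RSD for $\lambda$-steep utilities with $1<\lambda<2$. The second is whether the bound $\sqrt2$ holds for all nondecreasing quota systems with $n$ turns. The third is to classify the individual mechanisms $(w,q)$ in which (O1) holds and (O2) fails only at turns of quota one.

## A Missing Proofs

### A.1 Proof of Lemma 1

It suffices to treat $k=1$. Let the agent take $a$ from $S$ and $b$ from $T$. If $a=b$, the difference is unchanged. If she prefers $a$, then $a\notin T$, so $S\setminus T$ loses $a$ and gains at most $b$. If she prefers $b$, then $b\notin S$, so $S\setminus T$ gains nothing. ∎

### A.2 Proof of Lemma 2

Let $\delta=|X\setminus Y|=|Y\setminus X|\ge1$. Agent $i$ ranks every object of $X$ above every object of $S\setminus X$. Hence
$$u(Z)\le u(X\setminus Y)/\lambda\qquad\text{whenever }Z\subseteq S\setminus X\text{ and }|Z|\le\delta. \tag{5}$$
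Taking $Z=Y\setminus X$ proves (1).

Immediately after the split, exactly $\delta$ objects are available in $f$ but not in $\bar f$. Until the turn of $s$, the same outsiders pick with the same quotas in both twins. Let $S'$ be the set available at that turn in $\bar f$. By Lemma 1, $|Y'\setminus S'|\le\delta$.

Choose a nonempty set $Z\subseteq Y'$ that contains $Y'\setminus S'$ and has at most $\delta$ elements. Then $Y'\setminus Z$ consists of at most $|X'|-1$ objects of $S'$. Since $X'$ consists of the best objects of $S'$ for $i$, we have $u(Y'\setminus Z)\le u(X')-\mu(X')$. Also $Z\subseteq S\setminus X$, so adding (5) proves (2). ∎

### A.3 Proof of Lemma 3

In each of two cases we choose a turn $t$ that has a gap, and construct a profile. The rankings of $i$ and $j$ differ only in the order of two adjacent objects $x,y$. Thus twins cannot split once an outsider has taken $y$, or once $x$ and $y$ have been taken in the same turn.

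Capital letters denote disjoint blocks of objects, each ordered internally in the same way by all agents. The size of the block $G$ is the total quota in the gap of $t$, and $g$ denotes its last object. The block $R$ contains all objects not otherwise named. Both constructions use $q_1+\dots+q_t+|G|+1$ objects outside $R$. This is at most $m$ because $w_t$ returns.

**Case I: (O1) fails.** Choose a turn $t$ and an earlier turn $t'$ whose role differs from $w_t$ and is absent from the gap of $t$, with $t-t'$ minimal. We claim that $t'=t-1$. Otherwise, minimality implies that $w_{t-1}$ appears in the gap of $t$. The gap of $t-1$ then lies within turn $t$ and its gap, so it also omits $w_{t'}$. This contradicts minimality.

Let $|P|=q_1+\dots+q_{t-1}-1$ and $|Z|=q_t$, and use the rankings
$$\begin{aligned}
i&:\ P,\ Z,\ x,\ y,\ G,\ R\\
j&:\ P,\ Z,\ y,\ x,\ G,\ R\\
\text{outsiders}&:\ P,\ y,\ G,\ Z,\ x,\ R.
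\end{aligned}$$
In every seating, $P$ is exhausted just before the last pick of turn $t-1$. If an outsider holds $w_{t-1}$ or $w_t$, an outsider takes $y$ before any split. Otherwise $i$ and $j$ hold these two roles. One object of $Z$ is then taken at turn $t-1$. At turn $t$, the rest of $Z$ is taken together with $x$ (by $i$) or $y$ (by $j$). The twins split, and only outsiders pick in the gap.

**Case II: (O1) holds, and (O2) fails at a turn $t$ with $q_t\ge2$.** Every role in the gap has a turn before $t$, and some role other than $w_t$ has no turn before $t$. Let $t_0$ be the previous turn of $w_t$, or 0 if there is none. Call the turns strictly between $t_0$ and $t$ the *window*. By (O1), every role other than $w_t$ that has a turn before $t$ has one in the window. Since the gap is nonempty, the total quota $H$ of the window is positive.

Let $|P|=q_1+\dots+q_{t_0}$, $|D|=H-1$, and $|Z|=q_t-1\ge1$. With one further object $d$, use the rankings
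$$\begin{aligned}
i&:\ P,\ Z,\ D,\ x,\ y,\ G,\ d,\ R\\
j&:\ P,\ Z,\ D,\ y,\ x,\ G,\ d,\ R\\
\text{outsiders}&:\ P,\ D,\ d,\ y,\ G,\ Z,\ x,\ R.
\end{aligned}$$
The picks before the window exhaust $P$.

Suppose first that $i$ or $j$ has a turn in the window. Their first pick there comes from $Z$. At most $H-1$ picks of the window can therefore seek an object of $D$, so every outsider pick comes from $D$. Since $|Z\cup D|=H+q_t-2\ge H$, all picks in the window lie in $Z\cup D$, and $q_t-2$ of these objects remain. If $i$ or $j$ holds $w_t$, she takes these objects and both $x,y$. If an outsider holds $w_t$, her pick includes the rest of $D$, then $d$, then $y$. In neither situation do the twins split.

Suppose next that only outsiders pick in the window. They take $D$ and $d$. If an outsider holds $w_t$, she takes $y$ and there is no split. Otherwise the pick at turn $t$ is $Z$ together with $x$ (by $i$) or $y$ (by $j$), and the twins split. The other agent of the pair holds a role with no turn before $t$, so only outsiders pick in the gap. Such seatings exist because such a role exists.

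**Conclusion in both cases.** Some twins split, and every split has the form just described. In $f$, agent $i$ takes $x$, and the outsiders in the gap take $y$ and $G\setminus\{g\}$. The next pick of $i$ is $g$. In $\bar f$, agent $j$ takes $y$, and the outsiders take $G$. The next pick of $j$ is $x$.

At this point the same objects remain in both twins, and $i,j$ rank them identically. All later picks therefore coincide. Summing over twins, $A_j$ is obtained from $A_i$ by moving positive probability from $g$ to $y$. Since $y\succ_i g$, the allocation is not weakly envyfree. ∎
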